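\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Exact Discount Threshold for Best-Response Actor-Critic Dynamics in Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted two-player zero-sum Markov games in which each player evaluates the current policies with a fast critic and moves slowly toward an optimal one-stage deviation. These dynamics are known to converge for sufficiently impatient players, and the general case has remained open. We settle it: the continuous-time dynamics converge to equilibrium in every game, from every initial policy, if and only if the discount factor is at most $1/3$. More generally, if states are updated at rates in $[\eta,1]$ and actions change the transition law by at most $\omega$ in total variation, the exact threshold is $\eta/(\eta+2\omega)$. For discount factors up to $1/3$, a payoff-based implementation converges almost surely, up to its exploration error. For patient players we give a five-state game of perfect information in which it fails with probability arbitrarily close to one, from an open set of initial policies.
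\end{abstract}

\section{Introduction}
A simple way to learn in a Markov game is for each player to run a single-agent actor-critic algorithm. The critic estimates the Q-function of the policies currently in use, and the actor shifts probability toward the action with the highest estimate. This requires no model and no observation of the opponent. Maheshwari, Wu, Pai and Sastry \cite{MWPS} analyzed such learning in Markov potential games. They use the speed of the critic to reduce the algorithm to a differential inclusion with unknown update rates. They then show that one-stage deviations raise the potential whatever those rates are.

In zero-sum games there is no potential, and the standard convergence results for best-response learning use the opposite ordering, with values updated more slowly than policies \cite{LPX,SPO,SZLBO,BL,DAS}. For a fast critic, Perkins \cite{Perkins} proved convergence under a restriction on the discount factor. P\'erolat, Piot and Pietquin \cite{PPP} proved it, with smoothed responses, in multistage games, where no state is revisited. To our knowledge, neither a general convergence theorem nor a counterexample has been given. We therefore ask:

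\begin{quote}
\emph{For which discount factors do best-response actors with fast critics reach equilibrium in all zero-sum Markov games?}
\end{quote}

We answer this question exactly. Let $\delta$ be the discount factor.
\begin{itemize}
\item[(i)] When all states are updated at the same rate, the continuous-time dynamics converge in all games if and only if $\delta\le 1/3$. For each larger $\delta$ there is a game with a periodic trajectory that avoids equilibrium.
\item[(ii)] Suppose the players share state-dependent rates in $[\eta,1]$, and actions change the transition law by at most $\omega$. Then the exact condition is $\delta\le\eta/(\eta+2\omega)$ (Theorem \ref{thm:main}). Thus asynchrony, which is harmless in potential games, can destroy convergence at any positive discount factor.
\item[(iii)] The positive result for equal rates holds almost surely for a payoff-based algorithm run along one trajectory of play (Corollary \ref{cor:alg}).
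\item[(iv)] For patient players, failure is robust. It occurs in a five-state game of perfect information and survives sampling noise, exploration and unequal learning rates (Theorem \ref{thm:ring}).
\end{itemize}

Our starting point is the computation of \cite{MWPS}, which expresses the motion of values through the players' one-stage gains. In a potential game these gains add up. In a zero-sum game their difference drives the values, while their sum is the duality gap of a state. The gap decays under best responses. It is replenished whenever the maximizer's deviation leads to states of rising value and the minimizer's to states of falling value. Comparing these effects gives the sufficient condition.

The main work is the converse. Values are bounded, so they cannot keep rising, and one might expect the replenishment to average out. We construct a game in which values oscillate quickly and the deviations always lead to states in the right phase of the oscillation. This makes all the inequalities in the sufficiency proof nearly tight at once.

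\subsection{Additional related works}
The duality gap is the classical Lyapunov function for best-response dynamics in matrix games \cite{Harris,HS}. The closest result to ours is that of Perkins \cite{Perkins}, and our sufficient condition should be read as a refinement of his.\footnote{See also the account in \cite[Section 3]{BL}. We recall his condition as $\delta(1+Z)\le1$ with $Z=\max_s\sum_{s'}\max_{a,b}P(s'|s,a,b)$, but have not rechecked this form against the thesis. That bound can tend to zero as the game grows. It implies ours for $\eta=1$, since $Z$ is at least one plus the influence of the game. No proof below uses it.} The matching lower bound and the robust example are our principal contributions.

Dynamics with slowly updated values converge for every discount factor. They include the best-response dynamics of \cite{LPX,BL}, the fictitious play of \cite{SPO}, and the payoff-based methods of \cite{SZLBO,Chen,DAS}. In particular, the recent actor-dual-critic method \cite{DAS} uses a second, slow critic for continuation values. Our results show that best-response actors lose this guarantee when continuation values track the current policies instead. Independent policy gradient also converges when the two players use suitably separated learning rates \cite{DFG}, but its actor is different from ours.

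Policy iteration with full steps can cycle in zero-sum games \cite{vdW,Condon}, and the example in Section \ref{sec:example} is in the spirit of Condon's cycles of local improvements. Such cycles do not by themselves decide what happens with vanishing steps. In matching pennies, for instance, full best responses cycle while best-response dynamics converge. The counterexample to fictitious play in \cite{SFT} concerns average payoffs and a different learning rule.

\subsubsection*{Outline}
Section \ref{sec:model} defines the games. Section \ref{sec:dyn} describes the dynamics and establishes the threshold. Section \ref{sec:example} analyzes the five-state example, and Section \ref{sec:concl} concludes. The stochastic approximation arguments and two auxiliary lemmas are in the appendix.

\section{Model}\label{sec:model}
A zero-sum Markov game has a finite state set $S$, finite action sets $A_1,A_2$, stage payoffs $u_1=-u_2=u$, a transition kernel $P(s'|s,a,b)$, and a discount factor $\delta\in(0,1)$. Put $u_{\max}=\max|u|$. Functions of action pairs are extended bilinearly, and $e_a$ is the point mass on action $a$.

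A stationary policy of player $i$ is $\pi_i\in\Delta(A_i)^S$, and $\Pi$ is the set of profiles $\pi=(\pi_1,\pi_2)$. When a policy appears as an argument next to a state, it is evaluated at that state. The values are
\[
V_i(s,\pi)=\mathbb E\Big[\sum_{k\ge0}\delta^k u_i(s^k,a_1^k,a_2^k)\,\Big|\,s^0=s\Big],\qquad V=V_1=-V_2 .
\]
They are smooth functions of $\pi$. Define
\[
\bQ_s(a,b)=u(s,a,b)+\delta\sum_{s'}P(s'|s,a,b)V(s',\pi).
\]
The players' Q-functions are $Q_1(s,a;\pi)=\bQ_s(e_a,\pi_2(s))$ and $Q_2(s,b;\pi)=-\bQ_s(\pi_1(s),e_b)$. The set $\br_i(s;\pi)$ of \emph{optimal one-stage deviations} consists of the distributions supported on the maximizers of $Q_i(s,\cdot\,;\pi)$. The \emph{one-stage gains} and the \emph{gaps} are
\[
g_i(s,\pi)=\max_a Q_i(s,a;\pi)-V_i(s,\pi)\ge0,\qquad g=g_1+g_2,\qquad G(\pi)=\max_s g(s,\pi).
\]

\begin{definition}[Approximate equilibrium]
The set $\NE(\epsilon)$ consists of all $\pi\in\Pi$ such that $V_i(s,\pi_i',\pi_{-i})\le V_i(s,\pi)+\epsilon$ for all $i$, $s$ and $\pi_i'$.
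\end{definition}

The equilibrium set $\NE(0)$ is nonempty \cite{Shapley}, and it is the zero set of $G$ (Lemma \ref{lem:gap}).

\begin{definition}[Influence]
The influence of a game is
\[
\max_{s}\ \max_{(a,b),(a',b')}\ \tfrac12\big\|P(\cdot|s,a,b)-P(\cdot|s,a',b')\big\|_1 .
\]
\end{definition}

Every game has influence at most $1$.

\section{Learning Dynamics and the Discount Threshold}\label{sec:dyn}
\textbf{Information available to players.} Player $i$ knows $S$, $A_i$ and $\delta$. She observes the state, her own action and her own realized payoff, and nothing else.

\subsection{Learning Dynamics}
Fix an exploration probability $\theta\in(0,1)$, and write $\pi_i^\theta(s)=(1-\theta)\pi_i(s)+\theta\,\mathrm{Unif}(A_i)$. Algorithm \ref{alg} follows \cite{MWPS}, with three changes. Step sizes are indexed by the stage, the actor is updated at every state, and the critic evaluates the policy that is actually played.

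\begin{algorithm}[ht]
\textbf{Initialization:} $q_i^0=0$ and an arbitrary policy $\pi_i^0$.

\textbf{In stage $t=0,1,\dots$,} player $i$ plays $a_i^t\sim\pi_i^{t,\theta}(s^t)$ and observes her payoff $r_i^t$ and the state $s^{t+1}$.

\emph{Critic:} change only the visited entry,
\[
q_i^{t+1}(s^t,a_i^t)=(1-\alpha_t)\,q_i^t(s^t,a_i^t)+\alpha_t\big(r_i^t+\delta\,\pi_i^{t,\theta}(s^{t+1})^\top q_i^t(s^{t+1})\big).
\]
\emph{Actor:} for every $s$, let $b_i^t(s)$ be a point mass on a maximizer of $q_i^t(s,\cdot)$, and set
\[
\pi_i^{t+1}(s)=\pi_i^t(s)+\beta_{i,t}\big(b_i^t(s)-\pi_i^t(s)\big).
\]
\caption{Independent best-response actor-critic}\label{alg}
\end{algorithm}

With an exact critic, the actors follow the continuous-time dynamics below. As in \cite{MWPS,PL}, we allow unknown rates, which model asynchronous updates.

\begin{definition}[Trajectories]
Let $\eta\in(0,1]$. An \emph{$\eta$-trajectory} is an absolutely continuous path $\pi(\tau)\in\Pi$ such that, for almost every $\tau$ and all $i,s$,
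\begin{equation}\label{eq:di}
\dot\pi_i(s)=\gamma_i(s,\tau)\big(b_i(s,\tau)-\pi_i(s)\big),\qquad b_i(s,\tau)\in\br_i(s;\pi(\tau)),
\end{equation}
where $b_i$ and $\gamma_i\in[\eta,1]$ are measurable. It is \emph{balanced} if $\gamma_1=\gamma_2$, and we then write $\gamma$ for the common rate.
\end{definition}

Balanced rates describe players who use the same step sizes and the same state counters. The case $\eta=1$ is the best-response dynamic with exact policy evaluation. A trajectory exists from every initial policy (Appendix \ref{app:review}).

\subsection{Convergence Analysis}
The following assumptions are needed only for statements about Algorithm \ref{alg}.

\begin{assumption}\label{as:P}
Every transition probability $P(s'|s,a,b)$ is positive.
\end{assumption}

\begin{assumption}\label{as:step}
The step sizes are $\alpha_t=(t+t_0)^{-c_1}$ and $\beta_{i,t}=\mu_i(t+t_0)^{-c_2}$, where $1/2<c_1<c_2\le1$, $\mu_i\in(0,1]$ and $t_0\ge4$.
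\end{assumption}

Our main result determines when \eqref{eq:di} converges.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\eta,\omega\in(0,1]$.
\begin{itemize}
\item[(a)] Suppose $\delta\le\eta/(\eta+2\omega)$. In every zero-sum Markov game with discount factor $\delta$ and influence at most $\omega$, every balanced $\eta$-trajectory converges to the set $\NE(0)$. Moreover,
\[
G(\pi(\tau))\le G(\pi(0))\exp\Big(-\Big(\eta-\frac{2\omega\delta}{1-\delta}\Big)\tau\Big).
\]
\item[(b)] Suppose $\delta>\eta/(\eta+2\omega)$. Some zero-sum Markov game with discount factor $\delta$ and influence at most $\omega$ has a periodic balanced $\eta$-trajectory that never meets $\NE(0)$. The game satisfies Assumption \ref{as:P}. Along the trajectory, all optimal one-stage deviations are unique except at finitely many times per period.
\end{itemize}
In particular, for $\eta=\omega=1$ the threshold is $1/3$.
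\end{theorem}

\begin{corollary}\label{cor:alg}
Let Assumptions \ref{as:P} and \ref{as:step} hold with $\mu_1=\mu_2$. Suppose the influence is at most $\omega\in(0,1]$ and $\delta\le1/(1+2\omega)$. Then the played policies $\pi^{t,\theta}$ converge almost surely to the set $\NE\big(2\theta u_{\max}/(1-\delta)^2\big)$.
\end{corollary}

The corollary is proved in Appendix \ref{app:proofs}. It uses the next lemma, also proved there, which holds for every discount factor.

\begin{lemma}\label{lem:critic}
Let Assumptions \ref{as:P} and \ref{as:step} hold, and put $\mathcal E_t=\max_i\|q_i^t-Q_i(\cdot,\cdot\,;\pi^{t,\theta})\|_\infty$. Then $\mathcal E_t\to0$ almost surely. Furthermore, for each $\epsilon>0$ there is $L$, independent of $t_0$, such that
\[
\lim_{t_0\to\infty}\Pr\Big(\mathcal E_t\le\epsilon\ \text{ for all $t$ with }\textstyle\sum_{l<t}\alpha_l\ge L\Big)=1 .
\]
\end{lemma}

We turn to Theorem \ref{thm:main}. Lemmas \ref{lem:deriv} and \ref{lem:entire} give part (a), and Lemmas \ref{lem:gains}--\ref{lem:between} give part (b). Note that the threshold condition is equivalent to $2\omega\delta\le\eta(1-\delta)$.

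\begin{lemma}\label{lem:deriv}
Along a balanced $\eta$-trajectory, for almost every $\tau$ and every $s$,
\begin{align}
\dot V(s)&=\gamma(s)\big(g_1(s)-g_2(s)\big)+\delta\,P(\cdot|s,\pi)^\top\dot V,\label{eq:Vdot}\\
\dot g(s)&=-\gamma(s)g(s)+\delta\,D_s^\top\dot V,\label{eq:gdot}
\end{align}
where $D_s=P(\cdot|s,b_1,\pi_2)-P(\cdot|s,\pi_1,b_2)$. If the influence is at most $\omega$, then
\begin{equation}\label{eq:bounds}
\|\dot V\|_\infty\le\frac{G}{1-\delta},\qquad \dot g(s)\le-\eta\, g(s)+\frac{2\omega\delta}{1-\delta}\,G .
\end{equation}
\end{lemma}

\begin{proof}
All the functions involved are Lipschitz in $\tau$. Fix a time at which they are differentiable and \eqref{eq:di} holds, and write $x=\pi_1(s)$, $y=\pi_2(s)$. We have $\dot\bQ_s(a,b)=\delta P(\cdot|s,a,b)^\top\dot V$. Differentiating $V(s)=\bQ_s(x,y)$ gives \eqref{eq:Vdot}.

Where a maximum of finitely many differentiable functions is differentiable, its derivative equals that of every maximizer. Hence
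\begin{align*}
\tfrac{d}{d\tau}\max_a\bQ_s(e_a,y)&=\gamma(s)\,\bQ_s(b_1,b_2-y)+\dot\bQ_s(b_1,y),\\
\tfrac{d}{d\tau}\min_b\bQ_s(x,e_b)&=\gamma(s)\,\bQ_s(b_1-x,b_2)+\dot\bQ_s(x,b_2).
\end{align*}
On subtracting, the terms $\bQ_s(b_1,b_2)$ cancel and we obtain \eqref{eq:gdot}.

The first bound in \eqref{eq:bounds} follows from \eqref{eq:Vdot} and $|g_1-g_2|\le G$. The second follows from \eqref{eq:gdot}, since $\|D_s\|_1\le2\omega$ by convexity.
\end{proof}

Taking a maximizing state in \eqref{eq:bounds} gives, almost everywhere,
\begin{equation}\label{eq:Gdot}
\dot G\le-\Big(\eta-\frac{2\omega\delta}{1-\delta}\Big)G .
\end{equation}
At the threshold this shows only that $G$ is nonincreasing. The next lemma covers that case as well.

\begin{lemma}\label{lem:entire}
Under the hypotheses of Theorem \ref{thm:main}(a), $G\equiv0$ on every balanced $\eta$-trajectory that is defined for all $\tau\in\R$.
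\end{lemma}

\begin{proof}
The function $G$ is bounded and nonincreasing, so it has a limit $\bar G$ as $\tau\to-\infty$. It suffices to show that $\bar G=0$. By Lemma \ref{lem:compact}, a sequence of time shifts toward $-\infty$ converges to a balanced $\eta$-trajectory on $\R$ with $G\equiv\bar G$. We work on that trajectory. Suppose $\bar G>0$, and put $N=\bar G/(1-\delta)$.

By \eqref{eq:bounds}, $\dot g(s)\le\eta(\bar G-g(s))$. So $e^{\eta\tau}(\bar G-g(s))$ is nonnegative and nondecreasing, and the nonempty set $S^*=\{s:g(s)=\bar G\}$ can only shrink with time. By \eqref{eq:di}, each $e^\tau\pi_i(s,a)$ is nondecreasing, so the supports of the policies can only grow. All these finite sets are therefore constant on some half-line $(-\infty,\tau_0)$.

Fix a time in that half-line at which \eqref{eq:di} and Lemma \ref{lem:deriv} hold. An action outside the support of $\pi_i(s)$ has a probability with derivative zero, so $b_i(s)$ gives it no mass. Consequently $D_s$ is supported in the support of $P(\cdot|s,\pi)$. Let $S^\pm=\{s:\dot V(s)=\pm N\}$. These sets are disjoint, and they have two properties.

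First, let $s\in S^+$. The two terms on the right of \eqref{eq:Vdot} are at most $(1-\delta)N$ and $\delta N$, so both bounds are attained. Hence $s\in S^*$, and $P(\cdot|s,\pi)$ is supported in $S^+$.

Second, let $s\in S^*$. Then $\dot g(s)=0$, so $\delta D_s^\top\dot V\ge\eta\bar G\ge2\omega\delta N$. The positive and negative parts of $D_s$ each have mass at most $\omega$. Hence both have mass exactly $\omega$, and they are supported in $S^+$ and $S^-$, respectively.

The second property shows that $S^+$ is nonempty. Take $s\in S^+$. By the two properties, the negative part of $D_s$ is nonzero and is supported in both $S^+$ and $S^-$. This is a contradiction.
\end{proof}

\subsubsection*{The game above the threshold}
Assume now that
\[
\varepsilon:=\tfrac14\big(2\omega\delta/\eta-(1-\delta)\big)>0 .
\]
We first specify the transitions, a periodic path, and the values along it. We then solve for stage payoffs that make this path a trajectory. Assumption \ref{as:P} is arranged at the end.

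\paragraph{Parameters.} Choose an odd $n\ge3$ and an integer $K\ge3$ with
\[
\frac{2\omega\delta(1-2/n)}{\eta}-(1-\delta)-\frac{4}{\eta(K-1)}>3\varepsilon,
\]
and put $H=2n+2/\eta$. Then choose an odd $m\ge K$ so large that, with $M=mn$ and $\psi=4/(\eta m)+4/(K-1)$,
\begin{equation}\label{eq:params}
\frac{2\omega\delta(1-2/n)(1-1/m)}{\eta+K/m}-(1-\delta)-\frac\psi\eta\ge3\varepsilon,\qquad \frac{4H}{\eta(M-4)}\le\frac\varepsilon4 .
\end{equation}
A small time step $h>0$ will be chosen last.

\paragraph{Actions.} Both players have action set $\Z_M=\{0,\dots,M-1\}$. Action $k$ belongs to \emph{block} $j(k)=\lfloor k/n\rfloor$. Define an $n$-periodic sequence by
\[
\phi_0=0,\qquad \phi_k=1\ \ (1\le k\le\tfrac{n-1}2),\qquad \phi_k=-1\ \ (\tfrac{n+1}2\le k\le n-1).
\]
Put $w_k=(\phi_k+\phi_{k+1})/2$. Let $\sigma_k=1$ if $w_k\ge0$, and $\sigma_k=-1$ otherwise. Over each block, $\sum w_k=0$ and $\sum|w_k|=n-2$. For $z\in\Delta(\Z_M)$, let $z[j]$ be the mass of block $j$.

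\paragraph{States and transitions.} A state is a vector $f\in\{-1,0,1\}^m$, indexed by blocks, with at most $K$ nonzero entries. Let the actions be $(a,b)$. If $j(a)=j(b)$, the state does not change. Otherwise it is left unchanged with probability $1-\omega$, and with probability $\omega$ it is modified in two steps.
\begin{enumerate}
\item If $f$ has at least $K-1$ nonzero entries, two of them, chosen uniformly, are set to zero.
\item Entry $j(a)$ is set to $\sigma_a$, and entry $j(b)$ is set to $-\sigma_b$.
\end{enumerate}
The influence is at most $\omega$. Let $E_f^j(a,b)$ be the expected $j$th entry of the next state. If $a$ lies in block $j$ and $b$ does not, then $E_f^j(a,b)=(1-\omega)f_j+\omega\sigma_a$ and $E_f^j(b,a)=(1-\omega)f_j-\omega\sigma_a$. If both lie in block $j$, both expectations equal $f_j$. Hence, for every distribution $z$,
\begin{equation}\label{eq:pump}
E_f^{j(k)}(e_k,z)-E_f^{j(k)}(z,e_k)=2\omega\sigma_k\big(1-z[j(k)]\big).
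\end{equation}
Entry $j$ changes only if it is erased or one of the actions lies in block $j$. Therefore
\begin{equation}\label{eq:persist}
|E_f^j(z,z)-f_j|\le\psi\qquad\text{whenever } z[j]\le1/(\eta m).
\end{equation}

\paragraph{The path.} Fix a state $f$, which we usually omit from the notation. During $[kh,(k+1)h]$, both players move toward action $k$ modulo $M$, at the rate
\[
\gamma_k=1\ \text{ if } f_{j(k)}\ne0,\qquad \gamma_k=\eta\ \text{ if } f_{j(k)}=0 .
\]
Put $\rho_k=e^{-\gamma_kh}$ and $\lambda_k=1-\rho_k$. The mixed action of both players at time $kh$ is $z_k$, the unique $M$-periodic solution of
\begin{equation}\label{eq:z}
z_{k+1}=\rho_kz_k+\lambda_ke_k .
\end{equation}
Since $e_k=(z_{k+1}-\rho_kz_k)/\lambda_k$, the vectors $z_0,\dots,z_{M-1}$ form a basis of $\R^M$.

Let $\Gamma=\sum_k\gamma_k$, so that $\eta M\le\Gamma\le(\eta+K/m)M$. Each coordinate $z_k(a)$ equals $\lambda_a/(1-e^{-\Gamma h})$ times a product of at most $M$ factors $\rho_l$. As $h\to0$, every $z_k$ therefore tends to the distribution $\bar z(a)=\gamma_a/\Gamma$. This distribution has $\bar z[j]\le1/(\eta m)$ for all $j$.

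\paragraph{The values.} The intended value of state $f$ at time $kh$ is $v_k(f)$, where
\begin{equation}\label{eq:v}
v_0=0,\qquad v_{k+1}(f)-v_k(f)=h\,w_k\,f_{j(k)} .
\end{equation}
This sequence vanishes at the start of each block. It is therefore $M$-periodic, and $|v_k|\le hn$.

The design can now be explained. While block $j$ is being played, $f_j$ determines whether the value of $f$ rises or falls. Player 1's deviation sets this entry so that the value rises, and player 2's sets it so that the value falls. By \eqref{eq:gdot}, the gap is then replenished at speed about $2\omega\delta$. The average rate of a state is about $\eta$, so its gap settles near $2\omega\delta/\eta$. Under the current policies each entry rarely changes. By \eqref{eq:Vdot}, a difference $|g_1-g_2|$ of about $1-\delta$ then suffices to move the values at unit speed. There is room for both gains to be positive exactly when $2\omega\delta/\eta>1-\delta$.

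The next lemma makes this precise. The numbers $g_k^1,g_k^2$ will be the one-stage gains at time $kh$.

\begin{lemma}\label{lem:gains}
For all small $h$ and every state $f$, there are $M$-periodic sequences $g^1_k,g^2_k\in[\varepsilon,2/\eta]$ such that, with $j=j(k)$,
\begin{equation}\label{eq:consist}
\begin{aligned}
hw_kf_j+(\lambda_k/\rho_k)\,g^2_{k+1}-\lambda_kg^1_k&=\delta hw_k\,E^j(z_{k+1},z_k),\\
hw_kf_j-(\lambda_k/\rho_k)\,g^1_{k+1}+\lambda_kg^2_k&=\delta hw_k\,E^j(z_k,z_{k+1}).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Put $g_k=g_k^1+g_k^2$ and $d_k=g_k^1-g_k^2$. Subtract and add the two equations, and use \eqref{eq:pump} and \eqref{eq:z}. This gives the equivalent system
\begin{align}
g_{k+1}/\rho_k-g_k&=2\omega\delta h\,|w_k|\,(1-z_k[j]),\label{eq:sum}\\
d_{k+1}/\rho_k+d_k&=\frac{hw_k}{\lambda_k}\Big(2f_j-\delta E^j(z_{k+1},z_k)-\delta E^j(z_k,z_{k+1})\Big).\label{eq:diff}
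\end{align}
Each recursion is a contraction over one period, so it has a unique periodic solution.

The solution of \eqref{eq:sum} is a weighted sum of its $M$ right-hand sides, divided by $1-e^{-\Gamma h}$. The weights are products of factors $\rho_l$ and tend to one. Hence, as $h\to0$,
\[
g_k\to\frac{2\omega\delta}{\Gamma}\sum_l|w_l|\big(1-\bar z[j(l)]\big)=\frac{2\omega\delta(n-2)(m-1)}{\Gamma}.
\]
This limit is smaller than $2/\eta$ and at least $2\omega\delta(1-2/n)(1-1/m)/(\eta+K/m)$.

As $h\to0$, the periodic linear system \eqref{eq:diff} tends to
\[
d_{k+1}+d_k=2w_k\chi_{j(k)},\qquad \chi_{j(k)}=\big(f_{j(k)}-\delta E^{j(k)}(\bar z,\bar z)\big)/\gamma_k .
\]
Here $\chi_j$ is well defined because $\gamma_k$ is constant on blocks. Since $M$ is odd, the limit system is nonsingular, so the solutions converge to its solution. That solution is $d_k=\phi_k\chi_{j(k)}$, because $\phi$ vanishes at the start of each block. By \eqref{eq:persist}, $|\chi_j|\le1-\delta+\psi$ if $f_j\neq0$, and $|\chi_j|\le\psi/\eta$ if $f_j=0$.

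It follows from \eqref{eq:params} that $\lim_{h\to0}(g_k-|d_k|)\ge3\varepsilon$. For small $h$, both numbers $(g_k\pm d_k)/2$ thus lie in $[\varepsilon,2/\eta]$. There are finitely many pairs $(f,k)$, so one bound on $h$ serves them all.
\end{proof}

\paragraph{Stage payoffs.} Let $C_k(a,b)=\delta\sum_{f'}P(f'|f,a,b)v_k(f')$. Then $|C_k(a,b)|\le hn$, and \eqref{eq:v} gives
\begin{equation}\label{eq:C}
C_{k+1}-C_k=\delta hw_kE^{j(k)} .
\end{equation}
We define the bilinear form $R=u(f,\cdot,\cdot)$ by its values on the basis $(z_k)$:
\begin{equation}\label{eq:R}
\begin{aligned}
R(z_k,z_k)&=v_k-C_k(z_k,z_k),\\
R(z_{k+1},z_k)&=v_k+\lambda_kg_k^1-C_k(z_{k+1},z_k),\\
R(z_k,z_{k+1})&=v_k-\lambda_kg_k^2-C_k(z_k,z_{k+1}),\\
R(z_{k+l},z_k)&=hH\,\frac{2l-M}{M-4},\qquad 2\le l\le M-2 .
\end{aligned}
\end{equation}
Each ordered pair of basis vectors is assigned exactly once. Since $\lambda_k\le h$, every number in \eqref{eq:R} has absolute value at most $hH$. This completes the definition of the game.

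\begin{lemma}\label{lem:grid}
For all small $h$, the value function at time $kh$ is $v_k$. At that time, in every state and for both players, actions $k-1$ and $k$ have the same Q-value, and every other action is worse by at least $\varepsilon/2$.
\end{lemma}

\begin{proof}
The first line of \eqref{eq:R}, taken over all states, is the policy evaluation equation at time $kh$. So $v_k$ is the value function, and $\bQ^k:=R+C_k$ is the matrix $\bQ_f$ at that time.

The second and third lines of \eqref{eq:R}, together with \eqref{eq:z}, give
\[
\bQ^k(e_k,z_k)=v_k+g_k^1,\qquad \bQ^k(z_k,e_k)=v_k-g_k^2 .
\]
Combining the same two lines with \eqref{eq:v}, \eqref{eq:consist} and \eqref{eq:C} gives
\[
\bQ^{k+1}(z_k,z_{k+1})=v_{k+1}-\frac{\lambda_k}{\rho_k}g^1_{k+1},\qquad
\bQ^{k+1}(z_{k+1},z_k)=v_{k+1}+\frac{\lambda_k}{\rho_k}g^2_{k+1}.
\]
By \eqref{eq:z}, these say that $\bQ^{k+1}(e_k,z_{k+1})=v_{k+1}+g^1_{k+1}$ and $\bQ^{k+1}(z_{k+1},e_k)=v_{k+1}-g^2_{k+1}$. Shifting the index proves the two ties.

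Now let $a=k+l$ with $1\le l\le M-2$. By \eqref{eq:z},
\[
R(e_a,z_k)=\frac{R(z_{a+1},z_k)-R(z_a,z_k)}{\lambda_a}+R(z_a,z_k).
\]
For $l=1$ the numerator is nonpositive, since $R(z_{k+2},z_k)=-hH$. For $l=M-2$ it is nonpositive, since $R(z_{k-2},z_k)=hH$. For the remaining $l$ it equals $2hH/(M-4)$. Using $\lambda_a\ge\eta h/2$ and \eqref{eq:params}, we get for small $h$
\[
\bQ^k(e_a,z_k)-v_k\le\frac{4H}{\eta(M-4)}+hH+2hn\le\frac\varepsilon2 .
\]
Since $g_k^1\ge\varepsilon$, the claim for player 1 follows.

This estimate used only the last line of \eqref{eq:R} and the bounds on $R$, $C_k$ and $v_k$. Player 2's payoff form $(z,z')\mapsto-R(z',z)$ satisfies the same last line and the same bound. So the claim also holds for player 2.
\end{proof}

\begin{lemma}\label{lem:between}
For all small $h$ and all $\tau\in(kh,(k+1)h)$, action $k$ is the unique optimal one-stage deviation of both players in every state.
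\end{lemma}

\begin{proof}
Take $h\le(1-\delta)/4$. In state $f$ the mixed action at time $\tau$ is
\[
z=(1-\xi)z_k+\xi z_{k+1},\qquad \xi=\big(1-e^{-\gamma_k(\tau-kh)}\big)/\lambda_k,\qquad \frac1{2h}\le\dot\xi\le\frac2h .
\]
The stage payoff $R(z,z)$ has absolute value at most $hH$, and its time derivative has absolute value at most $4hH\dot\xi\le8H$. Each row of the transition matrix has a derivative of $\ell_1$ norm at most $4$. The policy evaluation equation and its derivative therefore give
\[
\|V\|_\infty\le\frac{hH}{1-\delta},\qquad \|\dot V\|_\infty\le\frac{8H+4\|V\|_\infty}{1-\delta}\le\frac{9H}{1-\delta}=:\Lambda .
\]
We also have $\tau-kh\le2h\xi$ and $(k+1)h-\tau\le2h(1-\xi)$. So the entries of $\bQ_f$ at time $\tau$ are within $2h\Lambda\xi$ of those of $\bQ^k$, and within $2h\Lambda(1-\xi)$ of those of $\bQ^{k+1}$. For $a\ne k$ it follows that
\[
\bQ_f(e_k-e_a,z)\ge(1-\xi)\,\bQ^k(e_k-e_a,z_k)+\xi\,\bQ^{k+1}(e_k-e_a,z_{k+1})-8h\Lambda\,\xi(1-\xi).
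\]
By Lemma \ref{lem:grid}, both Q-value differences on the right are nonnegative. At least one of them is $\varepsilon/2$ or more, since $a$ cannot equal both $k-1$ and $k+1$. The right side is thus at least $(\varepsilon/2-8h\Lambda)\xi(1-\xi)$, which is positive for small $h$. The same argument applies to player 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The exponential bound follows from \eqref{eq:Gdot}. Let $\bar\pi$ be the limit of $\pi(\tau_l)$ for some $\tau_l\to\infty$. By Lemma \ref{lem:compact}, a subsequence of the shifts $\pi(\tau_l+\cdot)$ converges to a balanced $\eta$-trajectory on $\R$ through $\bar\pi$. Lemma \ref{lem:entire} gives $G(\bar\pi)=0$. As $\Pi$ is compact, the trajectory converges to $\NE(0)$.

(b) By Lemma \ref{lem:between}, the periodic path is a balanced $\eta$-trajectory whose deviations are unique except at the times $kh$. Its policies have full support. By Lemmas \ref{lem:grid} and \ref{lem:between}, some action is strictly suboptimal at every time. Hence $G>0$ along the whole path. To obtain Assumption \ref{as:P}, carry out the construction at a discount factor strictly between $\eta/(\eta+2\omega)$ and $\delta$, and apply Lemma \ref{lem:reset}.
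\end{proof}

\section{A five-state example}\label{sec:example}
The games in Theorem \ref{thm:main}(b) are large, and we make no claim that their periodic trajectories attract nearby ones. For patient players, failure occurs in a small game and is stable. A game has \emph{perfect information} if at most one player's action matters in each state.

\begin{theorem}\label{thm:ring}
For every $\eta\in(0,1]$ there is $\delta_0<1$ with the following property. For each $\delta\in(\delta_0,1)$ there is a zero-sum game of perfect information with five states, two actions per player and payoffs in $\{-1,0,1\}$. It satisfies Assumption \ref{as:P} and has a nonempty relatively open set $U\subset\Pi$ such that:
\begin{itemize}
\item[(a)] Every $\eta$-trajectory that starts in $U$, balanced or not, stays outside $\NE(1/3)$ forever.
\item[(b)] Let $\theta$ be small enough, let Assumption \ref{as:step} hold with $\min_i\mu_i\ge2\eta\max_i\mu_i$, and let $\pi^0\in U$. Then, as $t_0\to\infty$, the probability that $\pi^{t,\theta}\notin\NE(1/3)$ for all $t$ tends to one.
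\end{itemize}
\end{theorem}

Since $\eta$ is arbitrary, part (b) gives a counterexample for every fixed ratio of the players' step sizes, including equal ones.

\paragraph{The game.} The states are a ring $\Z_4$ and an absorbing state with payoff zero. Player 1 owns states $0,2$, and player 2 owns states $1,3$. Let $\nu\in(0,1)$ be small. The owner of state $s$ has two actions.
\begin{itemize}
\item \emph{Back:} she pays $1$ to her opponent, and the state becomes $s-1$.
\item \emph{Forward:} nothing is paid. The state stays at $s$ with probability $1-\nu$, moves to $s+1$ with probability $\nu/2$, and is absorbed with probability $\nu/2$.
\end{itemize}
Let $p_s$ be the probability of Back at $s$. We first work without discounting, on the compact set $\mathcal R=\{p:\min_sp_s\le1/2\}$, where absorption is almost sure.

Let $W_s$ be the value of $s$ to its owner. Put $\bar p_s=p_s/(p_s+\nu(1-p_s))$, the probability that play leaves $s$ by Back. The evaluation equations are
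\begin{equation}\label{eq:W}
W_s=-\tfrac12W_{s+1}+\bar p_s\Delta_s,\qquad \Delta_s:=-1-W_{s-1}+\tfrac12W_{s+1}.
\end{equation}
The owner's Q-value for Back minus her Q-value for Forward is
\begin{equation}\label{eq:adv}
\big(1-(1-\nu)\bar p_s\big)\Delta_s,
\end{equation}
and the factor in front of $\Delta_s$ is at least $\nu$.

In the variables $\bar p$, system \eqref{eq:W} does not involve $\nu$. It is invariant under rotations of the ring. Its solution is unique and continuous away from $\bar p=(1,1,1,1)$. On the face $\bar p_0=1$, $\bar p_2=0$, write $x=\bar p_3$ and $y=\bar p_1$. Substitution verifies that
\[
W_0=3x-2,\quad W_1=\tfrac14(1-3x)(1+3y),\quad W_2=\tfrac12(3x-1),\quad W_3=1-3x,
\]
and hence that
\begin{align*}
\Delta_0&=-1-\tfrac18(1-3x)(7-3y), & \Delta_1&=\tfrac34(1-3x),\\
\Delta_2&=-1+\tfrac14(1-3x)(1-3y), & \Delta_3&=-\tfrac32 .
\end{align*}
By uniform continuity there is $\kappa\in(0,1/6]$, independent of $\nu$, such that the following hold whenever $\bar p_0\ge1-\kappa$ and $\bar p_2\le\kappa$:
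\begin{itemize}
\item[(S1)] $\Delta_3\le-1/4$ and $W_0+W_3\le-7/8$;
\item[(S2)] if $\bar p_3\ge1/2$, then $\Delta_1\le-1/4$;
\item[(S3)] if $\min(\bar p_1,\bar p_3)\le1/2$, then $\Delta_2\le-1/4$;
\item[(S4)] if $\bar p_3\le1/6$, then $\Delta_1\ge1/4$ and $\Delta_0\le-1/4$.
\end{itemize}
Note that $p_s\le\kappa\nu$ implies $\bar p_s\le\kappa$, and that $p_s\ge\nu/\kappa$ implies $\bar p_s\ge1-\kappa$.

Put $T_1=(2/\eta)\log(1/\kappa)$ and $T=T_1+(\log2)/\eta$, and fix $\nu<\kappa e^{-T}/2$. Define
\[
\mathcal C_s=\{p:\ p_s\ge1/2,\ \ p_{s+1}<\kappa\nu,\ \ p_{s+2}<\kappa\nu,\ \ p_{s-1}\le\nu/\kappa\}.
\]
Consider paths with $\dot p_s=\gamma_s(b_s-p_s)$, where $\gamma_s\in[\eta,1]$ and $b_s\in[0,1]$. Call such a path \emph{sign-following} if $b_s=\mathbf 1\{\Delta_s>0\}$ at almost every time at which $p\in\mathcal R$ and $|\Delta_s|\ge1/4$.

\begin{lemma}\label{lem:ring}
A sign-following path that starts in $\mathcal C_0$ stays in $\mathcal R$. At every time it satisfies $W_s+W_{s-1}\le-7/8$ for some $s$.
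\end{lemma}

\begin{proof}
Let $\tau^*$ be the first time at which $p_0\le\nu/\kappa$ or $p_2\ge\kappa\nu$. Before $\tau^*$, the path lies in $\mathcal R$ and (S1)--(S4) apply.

By (S1), $p_3$ is nonincreasing and $p_3(\tau)\le(\nu/\kappa)e^{-\eta\tau}$. The times at which $\bar p_3\ge1/2$ thus form an initial interval, possibly empty. On that interval $p_1$ is nonincreasing by (S2), so $\bar p_1\le\kappa$. Hence (S3) applies at all times before $\tau^*$, and $p_2$ is nonincreasing. So only $p_0$ can trigger $\tau^*$. Since $p_0(\tau)\ge e^{-\tau}/2$, we have $\tau^*>T$.

On $(T_1,\tau^*)$ we have $p_3<\kappa\nu$, so (S4) gives $b_1=1$ and $b_0=0$. Therefore $\tau^*$ is finite, $p_0(\tau^*)=\nu/\kappa$, and $p_1(\tau^*)\ge1-e^{-\eta(T-T_1)}=1/2$. Thus $p(\tau^*)\in\mathcal C_1$.

By rotational symmetry the argument repeats from $\mathcal C_1,\mathcal C_2,\dots$. Each phase lasts at least $T$, so the phases cover all times. The inequality follows from (S1) in each phase.
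\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ring}(a)]
On $\mathcal R$, the transition matrix restricted to the ring has spectral radius below one. Values and Q-values are therefore continuous in the policy and the discount factor on $\mathcal R\times[0,1]$. Exploration maps $\mathcal R$ into itself. So we can choose $\delta_0<1$ and $\theta_0>0$ such that, for $p\in\mathcal R$ and $0\le\theta\le\theta_0$, the values and Q-values of $p^\theta$ at discount factor $\delta_0$ are within $\nu/32$ of the undiscounted ones of $p$.

For $\delta>\delta_0$, apply Lemma \ref{lem:reset}. It gives positive transitions and preserves all differences of values and of Q-values. By \eqref{eq:adv}, the resulting game has the following property.
\begin{itemize}
\item[($*$)] If $p\in\mathcal R$ and $|\Delta_s(p)|\ge1/4$, then the owner's Q-value difference at $p^\theta$ has the sign of $\Delta_s(p)$ and has magnitude at least $\nu/8$.
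\end{itemize}
Taking $\theta=0$ shows that every $\eta$-trajectory is sign-following. Let $U$ be the set of profiles that satisfy the inequalities defining $\mathcal C_0$ strictly.

Adjacent states have different owners. By Lemma \ref{lem:ring}, at every point $p$ of a sign-following path from $\mathcal C_0$, some $s$ therefore satisfies
\[
|V(s,p^\theta)-V(s-1,p^\theta)|\ge7/8-\nu/16>3/4 .
\]
So some player has a value below $-3/8$ in some state. By always playing Forward she never pays, and so obtains at least $0$. Hence $p^\theta\notin\NE(1/3)$ for all $0\le\theta\le\theta_0$.
\end{proof}

Part (b) is proved in Appendix \ref{app:proofs}.

\section{Conclusions}\label{sec:concl}
Best-response dynamics with a fast critic converge in all zero-sum Markov games exactly when $\delta\le1/3$. With rates in $[\eta,1]$ and influence at most $\omega$, the threshold is $\eta/(\eta+2\omega)$. For patient players, failure is stable and occurs even under perfect information.

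The sharp statement concerns all trajectories of the continuous-time dynamics. We have not determined the smallest discount factor at which failure occurs on an open set of initial policies. Also, for $\eta<1$ our periodic trajectory uses rates that we choose. Rates generated by the frequencies of state visits may allow a larger threshold.

\begin{thebibliography}{99}
\bibitem{AC} J.-P. Aubin and A. Cellina. \emph{Differential Inclusions}. Springer, 1984.
\bibitem{AF} J.-P. Aubin and H. Frankowska. \emph{Set-Valued Analysis}. Birkh\"auser, 1990.
\bibitem{BL} L. Baudin and R. Laraki. Fictitious play and best-response dynamics in identical interest and zero-sum stochastic games. \emph{ICML}, 2022.
\bibitem{BHS} M. Bena\"im, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.} 44, 2005.
\bibitem{Chen} Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar and A. Wierman. A finite-sample analysis of payoff-based independent learning in zero-sum stochastic games. \emph{NeurIPS}, 2023.
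\bibitem{Condon} A. Condon. On algorithms for simple stochastic games. \emph{Advances in Computational Complexity Theory}, DIMACS Series 13, 1993.
\bibitem{DFG} C. Daskalakis, D. Foster and N. Golowich. Independent policy gradient methods for competitive reinforcement learning. \emph{NeurIPS}, 2020.
\bibitem{DAS} A. S. Donmez, Y. Arslantas and M. O. Sayin. Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games. arXiv:2602.00606, 2026.
\bibitem{Harris} C. Harris. On the rate of convergence of continuous-time fictitious play. \emph{Games Econ. Behav.} 22, 1998.
\bibitem{HS} J. Hofbauer and S. Sorin. Best response dynamics for continuous zero-sum games. \emph{Discrete Contin. Dyn. Syst. B} 6, 2006.
\bibitem{KL} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{LPX} D. S. Leslie, S. Perkins and Z. Xu. Best-response dynamics in zero-sum stochastic games. \emph{J. Econ. Theory} 189, 2020.
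\bibitem{MWPS} C. Maheshwari, M. Wu, D. Pai and S. Sastry. Independent and decentralized learning in Markov potential games. arXiv:2205.14590, 2022.
\bibitem{Perkins} S. Perkins. \emph{Advanced Stochastic Approximation Frameworks and Their Applications}. PhD thesis, University of Bristol, 2013.
\bibitem{PL} S. Perkins and D. S. Leslie. Asynchronous stochastic approximation with differential inclusions. \emph{Stochastic Systems} 2, 2013.
\bibitem{PPP} J. P\'erolat, B. Piot and O. Pietquin. Actor-critic fictitious play in simultaneous move multistage games. \emph{AISTATS}, 2018.
\bibitem{SPO} M. O. Sayin, F. Parise and A. Ozdaglar. Fictitious play in zero-sum stochastic games. \emph{SIAM J. Control Optim.} 60, 2022.
\bibitem{SZLBO} M. O. Sayin, K. Zhang, D. S. Leslie, T. Ba\c{s}ar and A. Ozdaglar. Decentralized Q-learning in zero-sum Markov games. \emph{NeurIPS}, 2021.
\bibitem{SFT} G. Schoenmakers, J. Flesch and F. Thuijsman. Fictitious play in stochastic games. \emph{Math. Methods Oper. Res.} 66, 2007.
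\bibitem{Shapley} L. S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci.} 39, 1953.
\bibitem{Tsi} J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning} 16, 1994.
\bibitem{vdW} J. van der Wal. Discounted Markov games: generalized policy iteration method. \emph{J. Optim. Theory Appl.} 25, 1978.
\end{thebibliography}

\appendix
\section{Review of compactness for differential inclusions}\label{app:review}
We use the following form of the convergence theorem \cite[Theorem 1.4.1]{AC}. Let $F$ be a set-valued map on a compact subset of a Euclidean space, with closed graph and nonempty, convex, uniformly bounded values. On a bounded interval, suppose that $x_l\to x$ uniformly, that $y_l\to y$ weakly in $L^1$, and that $y_l\in F(x_l)$ almost everywhere. Then $y\in F(x)$ almost everywhere.

Call a path an \emph{$\epsilon$-approximate} $\eta$-trajectory if it satisfies \eqref{eq:di} with distributions $b_i$ that only obey $b_i^\top Q_i(s,\cdot\,;\pi)\ge\max_aQ_i(s,a;\pi)-\epsilon$. The next lemma is a standard step in stochastic approximation \cite{BHS}.

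\begin{lemma}\label{lem:compact}
Let $\pi^{(l)}$ be balanced $\epsilon_l$-approximate $\eta$-trajectories with $\epsilon_l\to0$. Suppose their domains eventually contain every compact subset of an interval $J$. Then a subsequence converges locally uniformly to a balanced $\eta$-trajectory on $J$.
\end{lemma}

\begin{proof}
Let $F(\pi,\epsilon)$ be the set of permitted velocities. It is a product, over states, of sets $\{\gamma v:\gamma\in[\eta,1],\ v\in B\}$ with $B$ compact and convex. Such sets are compact and convex. The graph of $F$ is closed, since $Q_i$ is continuous. The paths are uniformly Lipschitz, so a subsequence converges locally uniformly, with derivatives converging weakly. By the convergence theorem, the limit satisfies $\dot\pi\in F(\pi,0)$. Filippov's selection lemma \cite[Theorem 8.2.10]{AF} provides measurable $\gamma$ and $b_i$.
\end{proof}

\section{Remaining Proofs}\label{app:proofs}
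\subsection{Proof of Lemma \ref{lem:critic}}
We adapt the contraction argument of \cite{Tsi} to obtain bounds that are uniform in $t_0$. Constants $C$ do not depend on $t_0$ or on the tolerance $\iota\in(0,1)$ used below.

Fix $i$ and put $Q^t=Q_i(\cdot,\cdot\,;\pi^{t,\theta})$. This is the fixed point of the sup-norm $\delta$-contraction
\[
(\mathcal T_tq)(s,a)=u_i(s,a,\pi^{t,\theta}_{-i})+\delta\sum_{s'}P(s'|s,a,\pi_{-i}^{t,\theta})\,\pi_i^{t,\theta}(s')^\top q(s').
\]
By induction, $\|q_i^t\|_\infty\le u_{\max}/(1-\delta)$. Let $I_t(s,a)$ be the indicator of $(s^t,a_i^t)=(s,a)$. Coordinatewise,
\[
q_i^{t+1}=q_i^t+\alpha_tI_t(\mathcal T_tq_i^t-q_i^t)+\alpha_tN_t .
\]
Here $N_t$ is a bounded martingale difference, because the players randomize independently.

For $t\ge1$, let $\bar I_t$ be the expectation of $I_t$ given the history through the actions of stage $t-1$. Then $\bar I_t\ge c:=\theta\min P/\max_i|A_i|>0$. Split the stages $t\ge1$ into consecutive windows, on each of which $\sum\alpha_t\in[2/c,\,2/c+1]$. Call a window \emph{good} if, for both players and in every coordinate:
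\begin{itemize}
\item all partial sums of $\alpha_tN_t$ from the start of the window have absolute value at most $\iota$;
\item $\sum\alpha_tI_t\ge1$ over the window.
\end{itemize}
Apply Doob's maximal inequality to $\sum\alpha_tN_t$ and to $\sum\alpha_t(I_t-\bar I_t)$. It shows that a window fails to be good with probability at most $C\iota^{-2}\sum\alpha_t^2$, the sum being over that window.

Consider a good window that starts at stage $r$. Since $Q_i$ is Lipschitz in the policy, we have $\|Q^t-Q^r\|_\infty\le C(r+t_0)^{c_1-c_2}$ up to the start of the next window. This is at most $\iota$ once $r+t_0$ is large. Put $X_t=q_i^t-Q^r-\sum_{l=r}^{t-1}\alpha_lN_l$. Then
\[
X_{t+1}=(1-\alpha_tI_t)X_t+\alpha_tI_tY_t,\qquad Y_t=\mathcal T_tq_i^t-Q^r-\sum_{l=r}^{t-1}\alpha_lN_l,
\]
and $\|Y_t\|_\infty\le\delta\|X_t\|_\infty+4\iota$.

Let $B=\|X_r\|_\infty+4\iota/(1-\delta)$. By induction, $\|X_t\|_\infty\le B$ throughout the window. In each coordinate $\prod(1-\alpha_tI_t)\le1/2$, so at the end of the window $\|X\|_\infty\le(B+\delta B+4\iota)/2$. If the next window starts at $r'$, we conclude that
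\[
\mathcal E_{r'}\le\tfrac{1+\delta}2\,\mathcal E_r+C\iota,\qquad \max_{r\le t\le r'}\mathcal E_t\le\mathcal E_r+C\iota .
\]

Since $\sum\alpha_t^2<\infty$, almost surely all but finitely many windows are good. Hence $\limsup\mathcal E_t\le C\iota$, and letting $\iota\to0$ gives the first claim. As $t_0\to\infty$ we have $\sum_t\alpha_t^2\to0$, so all windows are good with probability tending to one. On that event $\mathcal E_t\le C\iota$ after a number of windows that does not depend on $t_0$. This gives the second claim. \qed

\subsection{Proof of Corollary \ref{cor:alg}}
Consider the auxiliary game in which each chosen action is independently replaced by a uniform one with probability $\theta$. This game is zero-sum and has influence at most $\omega$. Its Q-function at $\pi$ is $(1-\theta)Q_i(s,a;\pi^\theta)$ plus a term that does not depend on $a$.

Give stage $t$ the duration $-\log(1-\beta_{1,t})$, and interpolate the actors by $\dot\pi_i=b_i^t-\pi_i$. This path passes through all the iterates. The durations tend to zero and have infinite sum. By Lemma \ref{lem:critic}, almost surely the tails of the path are $\epsilon$-approximate $1$-trajectories of the auxiliary game, with $\epsilon\to0$. By Lemmas \ref{lem:compact} and \ref{lem:entire}, every limit point $\pi$ has gap zero in that game.

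Thus $\pi_i(s)$ is supported on the maximizers of $Q_i(s,\cdot\,;\pi^\theta)$. In the original game this gives $g_i(s,\pi^\theta)\le2\theta u_{\max}/(1-\delta)$. Lemma \ref{lem:gap} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:ring}(b)}
Fix $\theta\in(0,\theta_0]$. Give stage $t$ the duration $\ell_t=-\log(1-\max_i\beta_{i,t})$. Interpolate the actors by $\dot\pi_i=\gamma_i(b_i^t-\pi_i)$, where $\gamma_i=-\log(1-\beta_{i,t})/\ell_t$. Since $\beta_{i,t}\le1/2$, we have
\[
1\ge\gamma_i\ge\frac{\mu_i}{2\max_j\mu_j}\ge\eta .
\]

Apply the second claim of Lemma \ref{lem:critic} with $\epsilon=\nu/64$, and work on the event it describes. Let $t_1$ be the first stage with $\sum_{l<t_1}\alpha_l\ge L$. Before $t_1$, each coordinate of the actors moves by at most $(L+1)t_0^{c_1-c_2}$. For large $t_0$, the path therefore stays in $U$ up to that stage.

For $t\ge t_1$ and large $t_0$, the critic $q_i^t$ is within $\nu/32$ of $Q_i(\cdot,\cdot\,;\pi^\theta)$ at every point $\pi$ of the $t$th segment. By ($*$), the greedy action then agrees with the sign of $\Delta_s$ whenever $p\in\mathcal R$ and $|\Delta_s|\ge1/4$. So the path is sign-following from stage $t_1$ onward. The last paragraph of the proof of part (a) shows that $\pi^{t,\theta}\notin\NE(1/3)$ for all $t$. \qed

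\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:gap}
Every $\pi$ lies in $\NE\big(\max_{i,s}g_i(s,\pi)/(1-\delta)\big)$. Moreover, $\pi\in\NE(0)$ if and only if $G(\pi)=0$.
\end{lemma}

\begin{proof}
Let $P'$ be the transition matrix of $(\pi_i',\pi_{-i})$, and put $A(s)=\pi_i'(s)^\top Q_i(s,\cdot\,;\pi)-V_i(s,\pi)$. Subtracting the two evaluation equations gives the performance difference identity \cite{KL,MWPS}
\[
V_i(\cdot,\pi_i',\pi_{-i})-V_i(\cdot,\pi)=\sum_{k\ge0}(\delta P')^kA .
\]
The inequality $A\le g_i$ gives the first claim. If $\pi_i'(s)\in\br_i(s;\pi)$ for all $s$, then $A=g_i\ge0$, and the gain at $s$ is at least $g_i(s,\pi)$. The second claim follows.
\end{proof}

\begin{lemma}\label{lem:reset}
Consider a game with kernel $P$ and discount factor $\delta_0$, and let $\delta\in(\delta_0,1)$. Form a game with the same stage payoffs, discount factor $\delta$, and kernel
\[
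\tilde P=(\delta_0/\delta)P+(1-\delta_0/\delta)\,\mathrm{Unif}(S).
\]
The new game satisfies Assumption \ref{as:P}, and its influence is no larger. For each $\pi$, all its values $V(s,\pi)$ and entries $\bQ_s(a,b)$ differ from the original ones by one common constant. In particular, the two games have the same gaps and the same trajectories.
\end{lemma}

\begin{proof}
The first two claims are immediate. Let $\bar V$ be the average of the original $V(\cdot,\pi)$ over $S$, and put $c=(\delta-\delta_0)\bar V/(1-\delta)$. For all $s,a,b$,
\[
u(s,a,b)+\delta\tilde P(\cdot|s,a,b)^\top(V+c\mathbf 1)=\bQ_s(a,b)+(\delta-\delta_0)\bar V+\delta c=\bQ_s(a,b)+c .
\]
Averaging over $\pi$ shows that $V+c\mathbf 1$ solves the new evaluation equation. The display then gives the new matrices.
\end{proof}

\end{document}
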